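# Produced water network operation: How many integer variables does an approximation need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choudhary, Dey and Sahinidis approximate the hydraulics and pumping cost of a produced water network by a mixed-integer linear program. For accuracy $\epsilon$, it uses on the order of $1/\epsilon$ binary variables per pipe and period. We study how far this count can be lowered. We fix the design and the flow directions, assume bounded pressures and strict feasibility, and allow all mixed-integer convex models that reproduce every operating point and its cost within $\epsilon$.

For the total pumping cost, the minimum number of integer variables is $\frac{\kappa}{2}\log_2(1/\epsilon)+O(1)$, where the rank $\kappa$ generalizes the number of independent loops that mix pumped and unpumped pipes. If the cost of each pump must be reproduced, the minimum lies between $\frac{\sigma}{2}\log_2(1/\epsilon)-O(1)$ and $\frac{37\sigma}{57}\log_2(1/\epsilon)+O(1)$, for an explicit matroid parameter $\sigma$. The lower bound is attained whenever pumped flows are bounded away from zero. The upper bound, in which $37/57=1.85/2.85$ comes from the Hazen-Williams exponent, is attained by some network for every $\sigma\ge1$. The additive constants depend on the instance.

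**Keywords:** Produced water; Hazen-Williams equation; Mixed-integer convex approximation; Lower bounds.

## 1. Introduction and background

Produced water from oil and gas wells is carried to disposal and reuse sites by pipelines equipped with pumps and relief valves (Drouven et al., 2023). Optimization models of these systems contain two nonlinearities. Friction grows as the power 1.85 of the flow, and the electricity used by a pump is proportional to flow times pressure increase.

Choudhary et al. (n.d.) treat both by dividing the flow range of every pipe into equal intervals, with one binary variable per interval. They convert solutions of the resulting mixed-integer linear program (MILP) into solutions of the nonlinear model, and conversely, with bounds on the change in cost. Their work leaves open how many of these binary variables are necessary.

General techniques already reduce the count. Vielma & Nemhauser (2011) encode intervals with logarithmically many binaries. Dong & Luo (2018) and Beach et al. (2022, 2024) give logarithmic approximations of quadratic terms. The latter use about $\frac12\log_2(1/\epsilon)$ binaries per square, which here means per pump and period. Vavasis (1992) approximates an indefinite quadratic program by discretizing only its directions of negative curvature. For water networks, convex inequality versions of the friction law are also well established (Fooladivanda & Taylor, 2018).

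Less is known about lower bounds. The midpoint lemma of Lubin et al. (2022) limits what a given number of integer variables can represent. Cevallos et al. (2018) bound the number of integer variables in small formulations of combinatorial polytopes. Duguet et al. (2026) compute lower bounds on the number of linear pieces for individual bivariate functions. To our knowledge, matching upper and lower bounds have not been given for a pumped network, in which the nonlinear terms are coupled by flow conservation and shared pressures.

We obtain three main results. Each concerns a fixed, strictly feasible design with fixed flow directions and bounded pressures, and models that reproduce all operating points. Throughout, $L=\log_2(1/\epsilon)$.

- For the total cost, exactly $\frac{\kappa}{2}L+O(1)$ integer variables are needed. Friction affects $\kappa$ only by determining which pumps can run together.
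- When each pump's cost is approximated, as in Choudhary et al., at least $\frac{\sigma}{2}L-O(1)$ are needed. This is exact if pumped flows are bounded away from zero. The optimal scheme discretizes flows in one part of the network and pressures in the rest.
- If pumped flows may vanish, $\frac{37\sigma}{57}L+O(1)$ suffice for the individual costs. This many are necessary on a family of networks whose total cost needs no integer variables at all.

The first result combines the ideas of Vavasis and of Lubin et al. with a convex bound on frictional energy. The other two rest on a volume inequality for sets that are nearly monotone in several coupled planes. All lower bounds allow general integer variables and arbitrarily many continuous variables and convex constraints.

Section 2 states the model. Sections 3 and 4 treat the total and the individual costs. Section 5 interprets the constants and gives an example in which only the optimal value is approximated. Section 6 concludes.

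## 2. Problem formulation

### 2.1. Problem setting

We take the model of Choudhary et al. (Section 2) and fix its diameters, pump locations and flow directions. Our lower bounds carry over to approximations of the design problem that retain these decisions, since one may fix them there too.

What remains is a directed graph $(V,A)$, with parallel arcs allowed. Every arc has a relief valve, and the arcs in $P\subseteq A$ have pumps. Several periods are represented by disjoint copies of the network.

The flow vector $q$ lies in a polytope $\mathcal Q\subseteq\mathbb R^A_{\ge0}$, given by supplies, conservation and capacities. Let $h_i$ be the pressure at node $i$ plus its elevation term. We assume that every pressure is fixed or bounded, so $h$ lies in a box $\mathcal H$.

### 2.2. Mathematical formulation

Let $\alpha=1.85$, and let $\gamma_a>0$ be the friction coefficient of $a=(i,j)$. For $x=(q,h)$, define the *rise* and the required *lift* by

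$$\tau_a(h)=h_j-h_i,\qquad \ell_a(x)=\tau_a(h)+\gamma_aq_a^\alpha .$$

The pressure balance is $\ell_a=\Delta_a^{\rm Pump}-\Delta_a^{\rm Valve}$, with both terms nonnegative. Thus the feasible operating points form the compact convex set

$$\Omega=\{x\in\mathcal Q\times\mathcal H:\ \ell_a(x)\le0\text{ for }a\notin P\}.$$

With unit electricity price and $y^+=\max\{y,0\}$, the least costs of operating at $x$ are

$$e_a(x)=q_a\,\ell_a(x)^+\quad(a\in P),\qquad E(x)=\sum_{a\in P}e_a(x).$$

An instance is **strictly feasible** if some point of $\mathcal Q\times\mathcal H$ has $\ell_a<0$ for all $a\notin P$. This holds for every feasible instance with $P=A$. It implies that $\Omega$ has interior points in the affine hull of $\mathcal Q\times\mathcal H$. Openness and volume refer to this affine space.

A set $X\subseteq P$ is a **pumping pattern** if $X=\{a\in P:\ell_a>0\}$ throughout some nonempty open subset of $\Omega$. Define the convex set

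$$\Omega_X=\{x\in\Omega:\ell_a(x)\le0\text{ for }a\notin X\}.$$

In a strictly feasible instance,

$$\text{each }x\in\Omega\text{ lies in }\Omega_X\text{ for some pattern }X\text{ with }\ell_a(x)\ge0\text{ on }X. \tag{1}$$

Indeed, the boundaries of the open sets $\{\ell_a>0\}$ are nowhere dense, so $x$ is a limit of interior points near which $\{a:\ell_a>0\}$ is constant. Pass to a subsequence with a common pattern.

Let $\mathcal U$ and $\mathcal W$ be the linear spaces parallel to the affine hulls of $\mathcal Q$ and $\mathcal H$. Table 1 defines our parameters. The functions $r_q$ and $r_h$ are matroid rank functions.

*Table 1: Network parameters*

| Symbol | Definition |
|---|---|
| $r_q(X)$ | Rank of the linear forms $u\mapsto u_a$, $a\in X$, on $\mathcal U$ |
| $r_h(X)$ | Rank of the linear forms $w\mapsto\tau_a(w)$, $a\in X$, on $\mathcal W$ |
| $\lambda(X)$ | Rank of the bilinear form $\beta_X(u,w)=\sum_{a\in X}u_a\tau_a(w)$ on $\mathcal U\times\mathcal W$ |
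| $\sigma(X)$ | $\min_{Y\subseteq X}\{r_h(Y)+2r_q(X\setminus Y)\}$ |
| $\nu$ | $\min_{Y\subseteq P}\{r_h(Y)+r_q(P\setminus Y)\}$ |
| $\kappa$ | Maximum of $\lambda(X)$ over pumping patterns |
| $\sigma$ | Maximum of $\sigma(X)$ over pumping patterns |

### 2.3. Approximations

For $f:\Omega\to\mathbb R^d$, let $\operatorname{epi}f=\{(x,c):x\in\Omega,\ c\ge f(x)\}$. A model with $k$ integer variables is a convex set $\mathcal M$ of points $(x,c,y,z)$. It represents

$$\mathcal S=\{(x,c):(x,c,y,z)\in\mathcal M\text{ for some real vector }y\text{ and some }z\in\mathbb Z^k\}.$$

It is an **$\epsilon$-approximation** of $f$ if each point of $\mathcal S$ is within $\epsilon$ of a point of $\operatorname{epi}f$ in the maximum norm, and conversely. Let $N_{\rm tot}(\epsilon)$ be the least possible $k$ for $f=E$, and $N_{\rm pump}(\epsilon)$ the least for $f=(e_a)_{a\in P}$. Constants, including those in $O(\cdot)$, may depend on the instance but not on $\epsilon\to0$.

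**Remark.** This definition follows the solution-by-solution comparisons in Propositions 3.1 and 3.3 of Choudhary et al. With interval length $\Delta_Q$, their model overestimates each friction loss and each pump cost by $O(\Delta_Q)$. Moving an operating point by $O(\Delta_Q)$ toward a strictly feasible point makes room for the extra friction. For strictly feasible instances, their model is therefore an $O(\Delta_Q)$-approximation of $(e_a)_{a\in P}$.

We use two standard tools. Write

$$Df(x,x')=\tfrac12f(x)+\tfrac12f(x')-f\big(\tfrac{x+x'}2\big).$$

The first tool is the midpoint argument of Lubin et al. (2022), with a tolerance added.

**Lemma 1.** *Let $f$ be $\Lambda$-Lipschitz in the maximum norm. If $f$ has an $\epsilon$-approximation with $k$ integer variables, then $\Omega$ is covered by $2^k$ compact sets $Z\subseteq\Omega$ such that $Df(x,x')\ge-2(\Lambda+1)\epsilon$, componentwise, for all $x,x'\in Z$.*

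*Proof.* For each $x\in\Omega$, choose a solution of the model within $\epsilon$ of $(x,f(x))$. Classify $x$ by the parities of the integer variables of that solution.

If $x,x'$ are in the same class, the average of their solutions is again a solution. Hence some $x''\in\Omega$ within $2\epsilon$ of $(x+x')/2$ has $f(x'')\le\frac12(f(x)+f(x'))+2\epsilon$. The Lipschitz property gives the inequality, and continuity extends it to the closure of each class. □

**Lemma 2.** *Let $\Omega_1,\dots,\Omega_m\subseteq\Omega$ be compact and convex. Let $f^i\ge f$ be continuous and componentwise convex on $\Omega_i$. Suppose each $x\in\Omega$ lies in some $\Omega_i$ with $f^i(x)\le f(x)+\epsilon$. Then $f$ has a $2\epsilon$-approximation that is a MILP with $\lceil\log_2m\rceil$ binaries and satisfies $\mathcal S\subseteq\operatorname{epi}f$.*

*Proof.* Let $R_i$ be the convex hull of a finite $\epsilon$-net of the graph of $f^i$. Convexity gives $R_i\subseteq\operatorname{epi}f$. Choose distinct binary vectors $z^i$, form the convex hull of the sets $R_i\times\{z^i\}$, and allow $c$ to increase. Binary vectors are extreme points of the cube, so $\mathcal S=\bigcup_i\big(R_i+\{0\}\times\mathbb R^d_{\ge0}\big)$. □

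Finally, let $\Delta$ denote the difference of a quantity between two points $x,x'$. Suppose $\ell_a\ge0$ at both. Then $e_a=q_a\tau_a+\gamma_aq_a^{\alpha+1}$ at both, and $e_a$ is at least this expression at their midpoint. Therefore

$$De_a\le\tfrac14\Delta q_a\Delta\tau_a+\gamma_aD(q_a^{\alpha+1})\le\tfrac14\Delta q_a(\Delta\tau_a+K\Delta q_a), \tag{2}$$

where $2K$ bounds the second derivatives of all the functions $\gamma_aq_a^{\alpha+1}$ on the flow ranges.

## 3. An approximation of the total pumping cost and analysis

We first give an explicit model, and then determine the optimal number of integer variables.

### 3.1. A compact approximation

#### 3.1.1. Frictional energy

Define

$$m_a(x)=\max\{\gamma_aq_a^\alpha,\,-\tau_a\},\qquad G_a(x)=\gamma_a^{-1/\alpha}m_a(x)^{1+1/\alpha}.$$

The function $G_a$ is convex because $m_a$ is convex and nonnegative. It is a multiple of the pipe's co-content at pressure loss $m_a$ (Collins et al., 1978).

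We have $\ell_a^+=\tau_a+m_a$. Also $q_a\le(m_a/\gamma_a)^{1/\alpha}$, with equality if $\ell_a\ge0$. Hence

$$e_a\le q_a\tau_a+G_a,\qquad\text{with equality if }\ell_a\ge0. \tag{3}$$

Because (3) holds everywhere, the nonconvex condition $\ell_a\ge0$ never has to be imposed.

#### 3.1.2. Products of flows and rises

Let $Y$ attain the minimum defining $\nu$. The rises on $Y$ are affine functions of $r_h(Y)$ of them. The flows on $P\setminus Y$ are affine functions of $r_q(P\setminus Y)$ of them. Call these selected quantities $\xi_1,\dots,\xi_\nu$. With a binary $s_a$ for each pump, substitution gives

$$\sum_{a\in P}s_aq_a\tau_a=\zeta_0+\sum_{i=1}^\nu\xi_i\zeta_i,$$

where each $\zeta_i$ is a linear combination of the products $s_aq_a$ and $s_a\tau_a$. We overestimate $\xi\zeta$ by

$$B(\xi,\zeta,t)=\xi\zeta+\tfrac14(\xi-\zeta-t)^2=\tfrac14(\xi+\zeta)^2+\tfrac14t(t-2\xi+2\zeta), \tag{4}$$

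which is convex for fixed $t$. Let $R$ bound all $|\xi_i-\zeta_i|$, and let $M$ bound all $\ell_a$ and $G_a$. For an integer $J\ge1$, the model consists of $x\in\Omega$ and

$$c\ge\zeta_0+\sum_{i=1}^\nu B(\xi_i,\zeta_i,t_i)+\sum_{a\in P}g_a, \tag{5}$$

$$g_a\ge0,\qquad g_a\ge G_a(x)-M(1-s_a),\qquad \ell_a(x)\le Ms_a\qquad(a\in P), \tag{6}$$

$$t_i=-R+2^{1-J}R\Big(\tfrac12+\sum_{j=0}^{J-1}2^jz_{ij}\Big),\qquad z_{ij}\in\{0,1\}\qquad(i\le\nu). \tag{7}$$

By (4) and (7), every nonconvex term is a binary variable times a bounded variable. McCormick inequalities represent such products exactly. We obtain a mixed-integer convex model with $O(|P|+\nu J)$ additional variables and constraints.

### 3.2. Analytical results

**Proposition 3.1.** *Every solution of (5)–(7) has $c\ge E(x)$. Every $x\in\Omega$ extends to a solution with $c\le E(x)+\nu R^24^{-J-1}$. Thus accuracy $\epsilon$ is reached with $|P|+\nu J=\frac\nu2L+O(1)$ binaries.*

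*Proof.* If $s_a=0$, then $e_a=0$ by (6). The first claim now follows from (3) and (4).

For the second, set $s_a=1$ exactly when $\ell_a(x)>0$, and set $g_a=s_aG_a(x)$. Choose $t_i$ within $2^{-J}R$ of $\xi_i-\zeta_i$. Then (3) is tight for the selected arcs, and each term (4) has error at most $R^24^{-J-1}$. □

Cancellation among the pumps that run together can lower the coefficient $\nu/2$. The next result gives its exact value.

**Proposition 3.2.** *For every strictly feasible instance,*

$$N_{\rm tot}(\epsilon)=\frac\kappa2\log_2\frac1\epsilon+O(1).$$

*Proof. Upper bound.* Fix a pattern $X$. A bilinear form of rank $\lambda(X)$ is a sum of $\lambda(X)$ products of linear forms. Hence, on $\Omega$,

$$\sum_{a\in X}q_a\tau_a=\zeta_0+\sum_{i=1}^{\lambda(X)}\xi_i\zeta_i$$

for suitable affine functions $\xi_i,\zeta_i$. For fixed $t\in\mathbb R^{\lambda(X)}$, the function

$$f^{X,t}=\sum_{a\in X}G_a+\zeta_0+\sum_iB(\xi_i,\zeta_i,t_i)$$

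is convex, and it is at least $E$ on $\Omega_X$.

Let each $t_i$ range over a grid of spacing $\sqrt\epsilon$ covering the range of $\xi_i-\zeta_i$. Over all patterns, this gives $O(\epsilon^{-\kappa/2})$ functions. By (1), (3) and (4), each $x\in\Omega$ lies in some $\Omega_X$ with $f^{X,t}(x)\le E(x)+O(\epsilon)$ for some grid point $t$. Apply Lemma 2 and rescale $\epsilon$.

*Lower bound.* Suppose $\kappa\ge1$. Choose a pattern $X$ with $\lambda(X)=\kappa$, and a point $(q^0,h^0)$ in an open set on which $X$ is the pattern. There are $u^1,\dots,u^\kappa\in\mathcal U$ and $w^1,\dots,w^\kappa\in\mathcal W$ for which the matrix $(\beta_X(u^i,w^j))$ is the identity. Fix $\theta>0$ so small that

$$K\theta\sum_{a\in X}\Big(\sum_iv_iu^i_a\Big)^2\le\tfrac12\|v\|_2^2\qquad\text{for all }v\in\mathbb R^\kappa .$$

For $v$ in a sufficiently small fixed cube, the points

$$x(v)=\Big(q^0+\theta\sum_iv_iu^i,\ \ h^0-\sum_iv_iw^i\Big)$$

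stay in that open set. Summing (2) over $X$ gives

$$DE(x(v),x(v'))\le-\frac\theta8\|v-v'\|_2^2 .$$

Each set of Lemma 1 therefore corresponds to a subset of the cube of diameter $O(\sqrt\epsilon)$, and hence of $\kappa$-dimensional volume $O(\epsilon^{\kappa/2})$. Since $2^k$ such subsets cover the cube, $k\ge\frac\kappa2L-O(1)$. □

## 4. Approximating each pump: combining flow and pressure discretization

When every pump has its own cost variable, errors cannot cancel between pumps, and the relevant parameter becomes $\sigma$. We need its dual description.

Call a set *flow-independent* or *rise-independent* if it is independent for $r_q$ or $r_h$, respectively. We use two classical theorems (Schrijver, 2003, Chapters 41 and 42).

- *Matroid intersection.* For matroids on $X$ with ranks $r_1,r_2$, the largest common independent set has size $\min_{Y\subseteq X}\{r_1(Y)+r_2(X\setminus Y)\}$.
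- *Matroid union.* The unions of two independent sets of a matroid with rank $r$ form a matroid. Its rank on a set $S$ is $\min_{W\subseteq S}\{|S\setminus W|+2r(W)\}$.

Thus the largest rise-independent subset of $X$ that splits into two flow-independent sets has size

$$\min\{r_h(Y)+|X\setminus(Y\cup W)|+2r_q(W):\ Y,W\subseteq X\text{ disjoint}\}.$$

Enlarging $Y$ to $X\setminus W$ does not increase this expression. Hence

$$\sigma(X)=\max\{|F|:\ F=F_1\sqcup F_2\subseteq X,\ F\text{ rise-independent},\ F_1,F_2\text{ flow-independent}\}. \tag{8}$$

**Proposition 4.1.** *For every strictly feasible instance, $N_{\rm pump}(\epsilon)\ge\frac\sigma2L-O(1)$.*

*Proof.* Choose a pattern $X$ with $\sigma(X)=\sigma$, a set $F$ attaining (8), and a closed ball $O\subseteq\Omega$ of positive radius on which $X$ is the pattern. Let $Z$ be one of the sets of Lemma 1. By (2), for a constant $C$, any two points of $Z\cap O$ satisfy

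$$\Delta q_a(\Delta\tau_a+K\Delta q_a)\ge-C\epsilon\qquad(a\in F).$$

Translate the center of $O$ to the origin and apply Lemma 3 of the Appendix with $\varphi_a(u)=u_a$ and $\psi_a=\tau_a$. It gives $\operatorname{vol}(Z\cap O)=O(\epsilon^{\sigma/2})$. These $2^k$ sets cover $O$, which proves the bound. □

For the upper bound we use the curvature that friction adds to the cost. It allows rises to be discretized more coarsely than flows, although the effect weakens near zero flow.

**Proposition 4.2.** *For every strictly feasible instance,*

$$N_{\rm pump}(\epsilon)\le\frac{\alpha}{\alpha+1}\,\sigma L+O(1)=\frac{37}{57}\,\sigma L+O(1).$$

*If, in addition, $q_a\ge q_{\min}>0$ on $\Omega$ for all $a\in P$, then $N_{\rm pump}(\epsilon)=\frac\sigma2L+O(1)$.*

*Proof.* Let $\delta\in(0,1]$ and $q_0>0$ be parameters. For each pattern $X$, let $Y$ attain the minimum defining $\sigma(X)$. Select $r_h(Y)$ rises that determine all rises on $Y$, and divide their ranges into intervals of length $\delta$. Select $r_q(X\setminus Y)$ flows that determine all flows on $X\setminus Y$, and divide their ranges into intervals of length $\epsilon$. This divides $\Omega_X$ into

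$$O\big(\delta^{-r_h(Y)}\epsilon^{-r_q(X\setminus Y)}\big) \tag{9}$$

compact convex cells. By (1), the cells of all patterns cover $\Omega$. On each nonempty cell we define convex functions $f_a\ge e_a$.

For $a\in P\setminus X$, take $f_a=0=e_a$.

For $a\in X\setminus Y$, take $f_a=\bar q_a\ell_a^+$, where $\bar q_a$ is the maximum of $q_a$ on the cell. This is the rounding used by Choudhary et al., and its error is $O(\epsilon)$.

For $a\in Y$, let $\bar\tau_a$ be any value of $\tau_a$ on the cell, and let $\omega_a=\gamma_a\alpha(\alpha+1)q_0^{\alpha-1}$. Take

$$f_a=\Big[q_a\ell_a+\frac{(\tau_a-\bar\tau_a)^2}{2\omega_a}+\frac{\omega_a}2\big((q_0-q_a)^+\big)^2\Big]^+ .$$

The expression in square brackets equals

$$q_a\bar\tau_a+\frac{(\omega_aq_a+\tau_a-\bar\tau_a)^2}{2\omega_a}+\Big\{\gamma_aq_a^{\alpha+1}+\frac{\omega_a}2\big((q_0-q_a)^+\big)^2-\frac{\omega_a}2q_a^2\Big\}.$$

The term in braces is continuously differentiable and has nonnegative second derivative on both sides of $q_0$. Thus $f_a$ is convex. Moreover,

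$$0\le f_a-e_a\le O(\delta^2q_0^{1-\alpha})+\frac{\omega_a}2\big((q_0-q_a)^+\big)^2. \tag{10}$$

In general, take $q_0=\epsilon^{1/(\alpha+1)}$ and $\delta=q_0^\alpha$. Both terms in (10) are then $O(q_0^{\alpha+1})=O(\epsilon)$. The exponent of $1/\epsilon$ in (9) is

$$\frac{\alpha}{\alpha+1}r_h(Y)+r_q(X\setminus Y)\le\frac{\alpha}{\alpha+1}\sigma(X),$$

since $2\alpha\ge\alpha+1$. Lemma 2 gives the first claim.

If pumped flows are at least $q_{\min}$, take $q_0=q_{\min}$ and $\delta=\sqrt\epsilon$. The last term of (10) vanishes, the first is $O(\epsilon)$, and (9) is $O(\epsilon^{-\sigma(X)/2})$. Lemma 2 and Proposition 4.1 give the second claim. □

The loss near zero flow is unavoidable.

**Proposition 4.3.** *For every $n\ge1$, there is a strictly feasible single-period instance with $n+1$ nodes, $3n$ pipes and $\sigma=n$ such that*

$$N_{\rm tot}(\epsilon)=0,\qquad N_{\rm pump}(\epsilon)=\frac{37}{57}\,n\log_2\frac1\epsilon+O(1).$$

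*Proof.* On the nodes $0,\dots,n$, take the path $0\to1\to\dots\to n$ and two further spanning trees $F_1,F_2$, with all three arc-disjoint. One may simply triple the path. For $n\ge5$, three edge-disjoint Hamiltonian paths of the complete graph avoid parallel pipes.

Direct each arc toward its larger endpoint, and give it a pump, capacity 1 and $\gamma_a=1$. Send one unit from node $0$ to node $n$. Let $h_0=0$ and $h_i\in[2i,2i+1]$ for $i\ge1$.

All rises are positive, so $A$ is the only pattern. Flow conservation gives

$$E=h_n-h_0+\sum_aq_a^{\alpha+1}.$$

This function is convex, so $N_{\rm tot}=0$ by Lemma 2.

Let $F=F_1\sqcup F_2$. Any flows in $[0,1/(2n)]$ on $F$ extend to a feasible flow: each path arc carries one unit minus the flows on the arcs of $F$ that bypass it. In particular, $F_1$ is both flow-independent and rise-independent. Since $r_h(A)=n$, (8) gives $\sigma=n$. Proposition 4.2 now gives the upper bound on $N_{\rm pump}$.

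For the lower bound, let $\epsilon$ be so small that $q_0=\epsilon^{1/(\alpha+1)}\le1/(2n)$. Consider the operating points with $q_a=q_0v_a$ on $F$, parametrized by

$$(h,v)\in\mathcal H\times[0,1]^F.$$

This parameter box does not depend on $\epsilon$. For two such points and $a\in F$, we have $D(q_a^{\alpha+1})\le q_0^{\alpha+1}=\epsilon$. If both points lie in one set of Lemma 1, the first inequality in (2) therefore gives

$$\Delta\tau_a\,\Delta v_a\ge-C\epsilon/q_0=-C\epsilon^{\alpha/(\alpha+1)}\qquad(a\in F).$$

Apply Lemma 3 with the roles of flows and pressures exchanged: $\varphi_a=\tau_a$, $\psi_a=v_a$ and $K=0$. The $2n$ forms $v_a$ are independent, and the rises are independent on each of $F_1$ and $F_2$. Each of the $2^k$ sets thus occupies volume $O(\epsilon^{n\alpha/(\alpha+1)})$ in the parameter box. Hence $k\ge\frac{\alpha}{\alpha+1}nL-O(1)$. □

## 5. Network interpretation and examples

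### 5.1. Loops and spanning trees

Suppose the network is connected, $\mathcal U$ consists of all circulations, and $\tau(\mathcal W)$ consists of all potential differences. This is the nondegenerate case with one period, one source and one sink. Let $\mu(X)$ be the number of independent loops in an arc set $X$.

A circulation $u$ satisfies $\beta_X(u,\cdot)=0$ exactly when its restriction to $X$ is itself a circulation. This is the orthogonality behind the theorem of Tellegen (1952). Such a $u$ is the sum of a circulation on $X$ and one on $A\setminus X$, so

$$\lambda(X)=\mu(A)-\mu(X)-\mu(A\setminus X).$$

Thus $\lambda(X)$ counts the independent loops left after discounting those that are entirely pumped or entirely unpumped.

If also $P=A$, matroid intersection and (8) give

$$\nu=\max|\mathcal T_0\setminus\mathcal T_1|,\qquad\sigma(A)=\max|\mathcal T_0\setminus(\mathcal T_1\cap\mathcal T_2)|,$$

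with maxima over spanning trees. The first quantity is the topological degree of freedom of circuit theory (Kishi & Kajitani, 1969; Ohtsuki et al., 1970). For a chain of $m$ loops, each with at least three pipes, $\nu=m$ and $\sigma(A)=2m$. For a complete graph on $n+1\ge4$ nodes, both equal $n$, although there are $n(n+1)/2$ pumps.

### 5.2. Worst-case data

We return to general $\mathcal Q$ and $\mathcal H$. The next result shows that, on every network without directed cycles, the compact model of Section 3.1 has the optimal leading coefficient for some data.

**Proposition 5.1.** *Every strictly feasible instance has $\kappa\le\nu$ and $\sigma\le\sigma(P)$. If $(V,A)$ has no directed cycle, each bound is attained by a strictly feasible instance obtained by changing only elevations and friction coefficients.*

*Proof.* Splitting $\beta_X$ into its terms inside and outside $Y$ shows that $\lambda(X)\le r_h(Y)+r_q(P\setminus Y)$. Thus $\kappa\le\nu$. By (8), $\sigma(X)\le\sigma(P)$.

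Let $F\subseteq P$ be either a set of size $\nu$ that is independent in both matroids, or a set attaining (8) for $P$. In the first case $\lambda(F)=\nu$, and in the second $\sigma(F)=\sigma(P)$. It suffices to make $F$ a pattern.

Choose $q^0$ and the pressures in the relative interiors of their ranges. For $a\in F$, the flow $q_a$ is nonnegative and nonconstant on $\mathcal Q$, so $q^0_a>0$. Using a topological order, choose elevations that make every rise negative at this point. This only translates $\mathcal H$. Then choose $\gamma_a$ large enough that $\ell_a>0$ on $F$, and small enough that $\ell_a<0$ elsewhere. These strict inequalities persist in a neighborhood. □

### 5.3. Approximating only the optimal value

A model of one instance can encode its optimal value trivially. The lower bound reappears if the same model must serve a range of supplies, as when supplies enter a MILP only through its right-hand side.

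Consider two sources that feed a junction, which feeds a disposal node. Only the pipe from the first source has a pump, all $\gamma_a=1$, and all capacities are 5. The sources have $h=0$ and $h=100$, respectively, and the other nodes have $h\in[0,100]$. In each of $T$ periods, the supplies $(b_{1t},b_{2t})$ lie in $[1,2]\times[2,3]$. Let $\mathrm{OPT}(b)$ be the minimum pumping cost.

**Proposition 5.2.** *Let $\mathcal M$ be a convex set of points $(b,c,y,z)$. Suppose that, for every such $b$, the infimum of $c$ over $\mathcal M$ with $z\in\mathbb Z^k$ is within $\epsilon$ of $\mathrm{OPT}(b)$. The least possible $k$ is $\frac T2L+O(1)$.*

*Proof.* In one period, write $p=b_1$ and $s=b_1+b_2$. The junction needs $h\ge s^\alpha$. Equality is feasible because $s^\alpha+b_2^\alpha<100$. The optimal cost is thus $p^{\alpha+1}+ps^\alpha$, whose Hessian has determinant

$$\alpha^2s^{\alpha-2}\big((\alpha^2-1)p^\alpha-s^\alpha\big).$$

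This is negative at the interior point $(p,s)=(3/2,4)$, since $\alpha^2-1<8/3<(8/3)^\alpha$. The cost is therefore strongly concave on a short segment, and $\mathrm{OPT}$ is strongly concave on the product of $T$ such segments.

For each $b$ in this cube, choose a solution with $c\le\mathrm{OPT}(b)+2\epsilon$. If two of these solutions have the same integer parities, averaging them gives $D\,\mathrm{OPT}(b,b')\ge-3\epsilon$. Each parity class has diameter $O(\sqrt\epsilon)$, so $k\ge\frac T2L-O(1)$.

Conversely, apply Proposition 3.1 with the supplies free to vary in $\mathcal Q$, and add equations setting the source flows equal to $b$. Here $\nu\le|P|=T$. □

## 6. Conclusions

For a fixed, strictly feasible produced water network with bounded pressures, we have determined the number of integer variables needed to approximate the total pumping cost at all operating points, up to an additive constant. We have done the same for the individual pump costs when pumped flows are bounded away from zero.

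When pumped flows may vanish, the coefficients $\sigma/2$ and $37\sigma/57$ are both attained, but we do not have the exact coefficient for every instance. Our results count integer variables and make no claim about solution times. In particular, the MILPs of Lemma 2 may be large, and the compact model of Section 3.1 remains to be tested computationally.

## References

Beach, B., Burlacu, R., Bärmann, A., Hager, L., & Hildebrand, R. (2024). Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part I. *Computational Optimization and Applications*, 87, 835–891.

Beach, B., Hildebrand, R., & Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*, 84, 869–912.

Cevallos, A., Weltge, S., & Zenklusen, R. (2018). Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA 2018*. arXiv:1712.02176.

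Choudhary, S. K., Dey, S. S., & Sahinidis, N. V. (n.d.). Water network design and operation optimization: Leveraging approximations. Manuscript.

Collins, M., Cooper, L., Helgason, R., Kennington, J., & LeBlanc, L. (1978). Solving the pipe network analysis problem using optimization techniques. *Management Science*, 24, 747–760.

Dong, H., & Luo, Y. (2018). Compact disjunctive approximations to nonconvex quadratically constrained programs. arXiv:1811.08122.

Drouven, M. G., Caldéron, A. J., Zamarripa, M. A., & Beattie, K. (2023). PARETO: An open-source produced water optimization framework. *Optimization and Engineering*, 24, 2229–2249.

Duguet, A., Ngueveu, S. U., & Lamothe, F. (2026). On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794.

Fooladivanda, D., & Taylor, J. A. (2018). Energy-optimal pump scheduling and water flow. *IEEE Transactions on Control of Network Systems*, 5, 1016–1026.

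Kishi, G., & Kajitani, Y. (1969). Maximally distant trees and principal partition of a linear graph. *IEEE Transactions on Circuit Theory*, 16, 323–330.

Lubin, M., Vielma, J. P., & Zadik, I. (2022). Mixed-integer convex representability. *Mathematics of Operations Research*, 47, 720–749.

Ohtsuki, T., Ishizaki, Y., & Watanabe, H. (1970). Topological degrees of freedom and mixed analysis of electrical networks. *IEEE Transactions on Circuit Theory*, 17, 491–499.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Tellegen, B. D. H. (1952). A general network theorem, with applications. *Philips Research Reports*, 7, 259–269.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 57, 279–311.

Vielma, J. P., & Nemhauser, G. L. (2011). Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128, 49–72.

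## Appendix. A volume lemma

**Lemma 3.** *Let $U,W$ be Euclidean spaces, let $O\subseteq U\times W$ be bounded, and let $K\ge0$. For $a$ in a finite set $F=F_1\sqcup F_2$, let $\varphi_a$ be a linear form on $U$ and $\psi_a$ a linear form on $W$. Suppose each of the three families $(\psi_a)_{a\in F}$, $(\varphi_a)_{a\in F_1}$ and $(\varphi_a)_{a\in F_2}$ is linearly independent.*

*There is a constant $C$ with the following property. If $\delta>0$, $Z\subseteq O$ is compact, and any two points of $Z$ satisfy*

$$\Delta\varphi_a(\Delta\psi_a+K\Delta\varphi_a)\ge-\delta\qquad(a\in F),$$

*then $\operatorname{vol}(Z)\le C\delta^{|F|/2}$.*

*Proof.* We first bound the width of each planar projection of $Z$. Fix $a$, and let $Z_a$ be the image of $Z$ under $(p,y)=(\varphi_a,\psi_a+K\varphi_a)$. Any two points of $Z_a$ satisfy $\Delta p\,\Delta y\ge-\delta$. The coordinate $y$ lies in an interval whose length $R$ does not depend on $Z$ or $\delta$.

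Let $I(p)$ be the smallest interval containing $\{y:(p,y)\in Z_a\}$, and let $t_a(p)$ be its length, with $t_a(p)=0$ for an empty fiber. By compactness, the endpoints of $I(p)$ are semicontinuous on their compact domain, so the sets and functions below are measurable. Put

$$J(y)=\{p:\ t_a(p)>0\text{ and }y\text{ lies in the middle third of }I(p)\}.$$

If $p<p'$ both lie in $J(y)$, then

$$\max I(p)-\min I(p')\ge\tfrac13\big(t_a(p)+t_a(p')\big).$$

Applying the hypothesis to the points $(p,\max I(p))$ and $(p',\min I(p'))$ of $Z_a$ gives

$$(p'-p)\big(t_a(p)+t_a(p')\big)\le3\delta .$$

Suppose $J(y)$ has diameter $d>0$. Every $p\in J(y)$ has $\sup_{p'\in J(y)}|p-p'|\ge d/2$, and so $t_a(p)\le6\delta/d$. It follows that $\int_{J(y)}t_a\le6\delta$. This also holds when $J(y)$ has at most one point. Tonelli's theorem gives

$$\int t_a(p)^2\,dp=3\int\!\!\int_{J(y)}t_a(p)\,dp\,dy\le18R\delta . \tag{A.1}$$

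We now combine the projections. Fix $u\in U$. On the slice $\{w:(u,w)\in Z\}$, each $\psi_a$ lies in an interval of length $t_a(\varphi_a(u))$. Complete the forms $\psi_a$ to a coordinate system on $W$. The other coordinates are bounded, so the slice has volume at most $C_1\prod_{a\in F}t_a(\varphi_a(u))$ for a constant $C_1$.

Integrate over a fixed ball $U_0$ containing the projection of $O$ to $U$. The Cauchy-Schwarz inequality gives

$$\operatorname{vol}(Z)\le C_1\prod_{i=1}^2\Big(\int_{U_0}\prod_{a\in F_i}t_a(\varphi_a(u))^2\,du\Big)^{1/2}.$$

In the $i$th integral, complete $(\varphi_a)_{a\in F_i}$ to a coordinate system on $U$. The other coordinates are again bounded, so by (A.1) this integral is $O(\delta^{|F_i|})$. Hence $\operatorname{vol}(Z)=O(\delta^{|F|/2})$. □
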